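# Exact pruning for multi-class and continuous targets in the presence of categorical covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant itemset mining with a categorical covariate relies on a lower envelope of the minimum attainable $p$-value of the Cochran-Mantel-Haenszel (CMH) test. Papaxanthos, Llinares-López, Bodenham and Borgwardt evaluate this envelope in $O(k\log k)$ time for $k$ strata, provided that the target is binary and the pattern is sufficiently rare in every stratum.

We remove both restrictions. For a generalized CMH test with $d$ degrees of freedom and a fixed number of classes, we evaluate the envelope exactly, for every support, in $O(k^d\log k)$ time. For a continuous scalar target, the time is near-linear in $k$ and the support. For unordered classes, we show that lowering the exponent $d\ge2$ would give an exponential speed-up for satisfiability with clauses of unrestricted width, and that the problem is NP-hard and W[1]-hard when the number of classes varies.

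## 1 Introduction

A search for feature combinations associated with a target must correct for a very large number of tests, and often for a confounder too. The FACS algorithm of Papaxanthos et al. [1] does both by combining Tarone's testability criterion [3] with the CMH test. Its main theorem reduces the decision to prune a branch to sorting the $k$ strata.

That theorem covers only two classes. Disease subtypes, tumour grades and quantitative traits must first be dichotomized, although standard stratified tests exist for all of them. The proof also does not extend directly. With a numerical target, the optimum may keep only part of a stratum's support. With three unordered classes, the variance becomes a matrix that couples the strata.

*The aim of this article is to determine the cost of exact pruning for the whole family of generalized CMH tests.*

We find that the exponent of $k$ is governed by the number of degrees of freedom of the test. We call the resulting algorithm `gFACS`.

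Section 2 states the problem and reviews earlier work. Section 3 presents the algorithm, and Section 4 gives the lower bounds. All proofs are in the Supplementary Material.

## 2 Problem statement and related work

### 2.1 Feature combinations with a general target

We have $n$ observations, each with binary features, a label $\ell\in\{1,\dots,q\}$ and a stratum $j\in\{1,\dots,k\}$. For a continuous target, the labels index the distinct observed values. Stratum $j$ contains $n_j\ge1$ observations, of which $n_{\ell,j}$ have label $\ell$. We write $\gamma_{\ell,j}=n_{\ell,j}/n_j$.

A feature subset $\mathcal S$ occurs in an observation if all its features equal 1 there. Its *table* is $\mathbf a=(a_1,\dots,a_k)$, where $a_j\in\mathbb Z^q$ counts its occurrences in stratum $j$ by label. Its *support vector* $\mathbf x$ has entries $x_j=|a_j|$, where $|\cdot|$ denotes the sum of the coordinates.

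### 2.2 The generalized CMH test

Give label $\ell$ in stratum $j$ a score $g_{\ell,j}\in\mathbb R^d$, and put

$$h_{\ell,j}=g_{\ell,j}-\sum_{\ell'}\gamma_{\ell',j}\,g_{\ell',j},\qquad \Sigma_j=\sum_\ell\gamma_{\ell,j}\,h_{\ell,j}h_{\ell,j}^\top .$$

For a count vector $a\in\mathbb Z^q$, define

$$D_j(a)=\sum_\ell a_\ell h_{\ell,j},\qquad V_j(a)=|a|\Big(1-\frac{|a|}{n_j}\Big)\Sigma_j .$$

With $D=\sum_jD_j(a_j)$ and $V=\sum_jV_j(a_j)$, the generalized CMH statistic [5] is

$$T(\mathbf a)=D^\top V^{+}D,$$

where $V^+$ is the pseudoinverse. The variance is normalized as in [1]. The $p$-value is $1-F_{\chi^2_d}(T)$. We keep $d$ degrees of freedom when $V$ is singular, which can only increase the $p$-value. The main cases are the following.

- **Binary target.** Scores 0 and 1 give the statistic of [1].
- **Ordinal or continuous target.** Real scores give Mantel's trend test [6], and within-stratum ranks give stratified rank tests. Here $d=1$.
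- **Unordered classes.** Affinely independent scores $g_1,\dots,g_q$, common to all strata, give the test of general association. Here $d=q-1$, and $T$ does not depend on which such scores are chosen. We call this the *nominal test*.

### 2.3 Testability and the lower envelope

The minimum attainable $p$-value $\Psi(\mathbf x)$ is the least $p$-value of a table with support vector $\mathbf x$. Tarone's criterion, brought to pattern mining in [4], corrects only for the *testable* subsets, those with $\Psi(\mathbf x)\le\delta$. It chooses $\delta$ so that $\delta$ times their number is at most the level $\alpha$.

Pruning uses the lower envelope

$$\widetilde\Psi(\mathbf x)=\min_{\mathbf x'\le\mathbf x}\Psi(\mathbf x')=1-F_{\chi^2_d}\big(T^*(\mathbf x)\big),$$

where

$$T^*(\mathbf x)=\max_{\mathbf a\in\mathcal A_1\times\dots\times\mathcal A_k}T(\mathbf a),\qquad \mathcal A_j=\{a\in\mathbb Z^q:0\le a_\ell\le n_{\ell,j},\ |a|\le x_j\}.$$

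Theorem 2 of [1], which also appears in [2], computes $T^*$ in $O(k\log k)$ time when $q=2$ and $x_j\le\min(n_{1,j},n_{2,j})$ for all $j$.

**Our goal:** *Compute $T^*(\mathbf x)$ exactly for all scores and all supports, with the smallest possible exponent of $k$.*

As in [1], our upper bounds count arithmetic operations and comparisons. We assume $k\ge2$ when writing $\log k$.

### 2.4 Related work

Morishita and Sese [7] prune unstratified patterns by convexity, and Nijssen and Kok [8] treat several classes without a covariate. Kalofolias et al. [9] combine a numerical target with a control variable under a different objective; their near-linear algorithm requires a balanced binary control. Sugiyama and Borgwardt [10] treat continuous features. We know of no earlier work on the CMH envelope for a non-binary target.

General optimization methods do apply. The statistic is convex in $(D,V)$, which has $d(d+3)/2$ coordinates. For fixed $q$, convex combinatorial optimization [11] therefore yields $O(k^{d(d+3)/2-1})$ candidate tables. This is $O(k^4)$ for three classes and $O(k^8)$ for four. We obtain $O(k^2)$ and $O(k^3)$.

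Several of our tools have precedents. Enumerating an arrangement is standard in fixed-rank quadratic maximization [12], and parametric sweeps are standard for convex functions of two sums [13]. Lemma 3 adapts the usual descent to lower-dimensional sets from algorithmic real geometry [14]. Sums of hinge functions encode cliques in recent hardness proofs for neural networks and zonotopes [17, 18]. For our lower bound, such functions must also be realized by contingency tables, whose means and covariances cannot be chosen independently.

## 3 Our contribution: The gFACS algorithm

### 3.1 Overview and contributions

| Target | Supports | Time to compute the envelope |
|---|---|---|
| Binary [1] | $x_j\le\min(n_{1,j},n_{2,j})$ | $O(k\log k)$ |
| $q$ unordered classes, $q$ fixed (Theorem 1) | all | $O(k^{q-1}\log k)$ |
| Scores in $\mathbb R^d$, $d$ fixed (Theorem 1) | all | $q^{O(1)}k^d\log k$ |
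| Ordinal or continuous scalar (Theorem 2) | all | $O\big(k+\sum_j\min(q,x_j)\log k\big)$ |

For $q=2$, both theorems recover the running time of [1] without its condition on the supports. Theorem 3 accelerates the nominal pruning decision at the thresholds that arise during mining. Theorem 4 addresses the optimality of the exponent $q-1$.

### 3.2 High-level description of gFACS

We keep the depth-first enumeration of FACS and replace its two tests.

**Algorithm 1** `visit`$(\mathcal S)$

1. Compute the support vector $\mathbf x$ of $\mathcal S$.
2. If $\Psi(\mathbf x)\le\delta$, record $\mathcal S$ and lower $\delta$ as Tarone's condition requires.
3. If $\widetilde\Psi(\mathbf x)\le\delta$, visit the children of $\mathcal S$.

Supersets of $\mathcal S$ have support vectors at most $\mathbf x$, and $\delta$ never increases. Line 3 therefore discards no subset that is testable at the final threshold.

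### 3.3 A testability criterion for the generalized CMH test

**Proposition 1** *The value $\Psi(\mathbf x)$ can be computed in $O(k)$ time if $q$ is fixed and the scores are common to all strata. The same holds for $d=1$ and any $q$, once the scores in each stratum have been sorted and their prefix sums stored. In all other cases, the time bound of Theorem 1 applies.*

### 3.4 A pruning criterion for the generalized CMH test

#### 3.4.1 Separating the strata

The matrix $V^+$ couples the strata. An auxiliary vector $t\in\mathbb R^d$ removes this coupling. Define

$$\phi_j(a,t)=2\,t^\top D_j(a)-t^\top V_j(a)\,t,\qquad \Phi(t)=\sum_{j=1}^k\max_{a\in\mathcal A_j}\phi_j(a,t).$$

**Lemma 1** *We have $T(\mathbf a)=\max_t\sum_j\phi_j(a_j,t)$ and $T^*(\mathbf x)=\max_t\Phi(t)$. If $t^*$ maximizes $\Phi$ and each $a_j$ maximizes $\phi_j(\cdot,t^*)$ on $\mathcal A_j$, then $T(\mathbf a)=T^*(\mathbf x)$.*

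Given an order of the labels and $r\in\{0,\dots,q\}$, take the observations of stratum $j$ that carry the first $r$ labels, in that order, stopping if $x_j$ have been taken. We call the resulting count vector a *truncated prefix*.

**Lemma 2** *For every $t$, the maximum of $\phi_j(\cdot,t)$ on $\mathcal A_j$ is attained at a truncated prefix for the order of decreasing $t^\top h_{\ell,j}$, with ties broken by index.*

#### 3.4.2 Evaluating the pruning criterion in $O(k^d\log k)$ time

The best prefix in each stratum is determined by the signs of quadratic polynomials in $t$. For fixed $q$ there are $O(k^d)$ sign patterns, and evaluating each separately would cost another factor of $k$. We avoid this by moving along curves and updating $D$ and $V$. All our polynomials vanish at the origin, so the construction must work without general position.

**Lemma 3** *Let $Q_1,\dots,Q_m$ be polynomials on $\mathbb R^d$, and let $P(t)=\{i:Q_i(t)>0\}$. For $\eta>0$, let $\mathcal U$ consist of the sets $\{Q_i>0\}$ and $\{Q_i<\eta\}$. Define*

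$$\mathcal X_0=\{\mathbb R^d\},\qquad \mathcal X_{r+1}=\big\{(X\cap\overline{X\cap U})\setminus U:\ X\in\mathcal X_r,\ U\in\mathcal U\big\}.$$

*Every set in $\mathcal X_r$ has dimension at most $d-r$. For every $t^*$ and all sufficiently small $\eta$, at least one of the following holds:*

*(I) $P=P(t^*)$ throughout a connected component of a set in $\mathcal X_r$, for some $r\le d-2$;*

*(II) $P=P(t^*)$ at some point of a set in $\mathcal X_{d-1}$.*

This leads to our main result.

**Theorem 1** *Fix $d\ge1$. For arbitrary scores and every support vector, $T^*(\mathbf x)$ and a maximizing table can be computed deterministically in $q^{O(1)}k^d\log k$ time, where the exponent of $q$ depends only on $d$. For fixed $q$, the time is $O(k^d\log k)$ and only $O(k^d)$ tables are evaluated.*

#### 3.4.3 Faster evaluation in two common cases

For a scalar target, an elementary algorithm suffices, even if all observed values are distinct.

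**Theorem 2** *Let $d=1$ and $K=\sum_j\min(q,x_j)$. After $O(n\log n)$ preprocessing of the dataset, $T^*(\mathbf x)$ can be computed for any $\mathbf x$ in $O(k+K\log k)$ time.*

Line 3 of Algorithm 1 only compares $T^*$ with the upper $\delta$-quantile $\tau$ of $\chi^2_d$. Call stratum $j$ *active* if $x_j\ge1$ and it contains at least two labels.

**Theorem 3** *For the nominal test, $T^*(\mathbf x)$ is at least half the number of active strata. For fixed $q$ and any $\tau\ge2$, one can therefore decide whether $T^*(\mathbf x)\ge\tau$ in $O(k+\tau^{q-1}\log\tau)$ time.*

Markov's inequality applied to $\exp(\chi_d^2/4)$ gives $\tau\le4\ln(1/\delta)+2d$. After $N$ subsets have been visited, $\delta=\alpha/N$ already satisfies Tarone's condition, so no smaller value is needed. Exact pruning thus costs $O(k)$ per subset, plus a term polylogarithmic in $N/\alpha$.

## 4 Lower bounds

In this section, running times count bit operations.

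**Theorem 4** *Consider the nominal test with $q=d+1$ classes. The following statements hold even if all strata have equal size, each $x_j$ is at most every nonzero class count of its stratum, and $n\le k^{C}$ for an absolute constant $C$.*

*(a) When $q$ is part of the input, deciding whether $T^*(\mathbf x)\ge\tau$ is NP-hard, and it is W[1]-hard with parameter $q$.*

*(b) Suppose that, for some fixed $d\ge2$ and $0<\varepsilon\le1$, this decision can be made in $O(k^{d-\varepsilon})$ time. Then satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses of unrestricted width can be decided in time $2^{(1-\varepsilon/d)\nu+o(\nu)}$. The same holds for any number of distinct clauses of width at most $\nu/\log_2^2\nu$.*

*(c) For every $d$ and infinitely many $k$, there are instances in which $\Phi$ has at least $(k/d)^d$ local maxima.*

On these instances, $D$ and $V$ have common denominators of $O(\log k)$ bits, so Theorem 1 uses $k^d(\log k)^{O(1)}$ bit operations. Its exponent is therefore optimal unless the satisfiability algorithms in (b) exist, and we know of no such algorithms. We do not assume the Exponential Time Hypothesis or its strong form, which concern clauses of constant width and have recently been reported false [20]. Part (c) shows, without any complexity assumption, that local optimality in $t$ can leave $\Omega(k^d)$ candidates.

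The hard instances use large thresholds $\tau$, consistent with Theorem 3.

## 5 Conclusions

We have extended the pruning theorem of FACS to all generalized CMH tests and all supports, with a conditionally optimal exponent for three or more unordered classes. This supplies exact pruning for continuous targets, one part of the extension to continuous data raised in [1].

Our results concern computation and leave the accuracy of the $\chi^2$ approximation unchanged. We report no experiments. For $d\ge2$, Theorem 1 has large constants from quantifier elimination, and a practical implementation remains to be developed.

## References

[1] L. Papaxanthos, F. Llinares-López, D. Bodenham, K. Borgwardt. Finding significant combinations of features in the presence of categorical covariates. *NIPS*, 2016.

[2] F. Llinares-López, L. Papaxanthos, D. Bodenham, K. Borgwardt. Searching for significant patterns in stratified data. arXiv:1508.05803.

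[3] R. E. Tarone. A modified Bonferroni method for discrete data. *Biometrics* 46, 1990.

[4] A. Terada, M. Okada-Hatakeyama, K. Tsuda, J. Sese. Statistical significance of combinatorial regulations. *PNAS* 110, 2013.

[5] J. R. Landis, E. R. Heyman, G. G. Koch. Average partial association in three-way contingency tables. *Int. Stat. Rev.* 46, 1978.

[6] N. Mantel. Chi-square tests with one degree of freedom; extensions of the Mantel-Haenszel procedure. *JASA* 58, 1963.

[7] S. Morishita, J. Sese. Traversing itemset lattices with statistical metric pruning. *PODS*, 2000.

[8] S. Nijssen, J. N. Kok. Multi-class correlated pattern mining. *KDID*, 2005.

[9] J. Kalofolias, M. Boley, J. Vreeken. Efficiently discovering locally exceptional yet globally representative subgroups. arXiv:1709.07941.

[10] M. Sugiyama, K. Borgwardt. Finding statistically significant interactions between continuous features. arXiv:1702.08694.

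[11] S. Onn, U. G. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.* 32, 2004.

[12] J.-A. Ferrez, K. Fukuda, T. M. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *Eur. J. Oper. Res.* 166, 2005.

[13] J. Carlson, D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023.

[14] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[15] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[16] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.

[17] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

[18] A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.

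[19] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54, 2005.

[20] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[21] R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* 141, 1995.

---

# Supplementary Material

## 1 Proofs for Section 3

**Proof of Lemma 1.** Fix a table and suppose that $Vt=0$. Each $V_j$ is positive semidefinite, so $t^\top V_j(a_j)t=0$ for all $j$. For each $j$, either $|a_j|\in\{0,n_j\}$, which gives $D_j(a_j)=0$, or $t^\top h_{\ell,j}=0$ for every label present in the stratum. Hence $t^\top D=0$.

It follows that $D$ lies in the range of $V$. Completing the square gives

$$\max_t\,(2t^\top D-t^\top Vt)=D^\top V^+D.$$

Exchanging the maxima over $t$ and over the finitely many tables gives $T^*=\max\Phi$, and this maximum is attained. The table in the last assertion satisfies $T(\mathbf a)\ge\sum_j\phi_j(a_j,t^*)=T^*$. $\square$

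**Proof of Lemma 2.** The matrix $V_j(a)$ depends only on $z=|a|$. For fixed $z$, it is therefore optimal to take the $z$ observations with the largest values of $t^\top h_{\ell,j}$. Their sum $L(z)$ is affine between consecutive label boundaries. On each such interval,

$$2L(z)-z(1-z/n_j)\,t^\top\Sigma_jt$$

is convex in $z$. Its maximum on $[0,x_j]$ is attained at $0$, at a label boundary, or at $x_j$. $\square$

**Proof of Lemma 3.** Every nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$ [15, Proposition 2.8.13]. The set constructed from $X$ and $U$ is contained in $\overline A\setminus A$ for $A=X\cap U$. This proves the dimension bound.

Take $\eta\le Q_i(t^*)$ for all $i\in P(t^*)$. Define $U_i=\{Q_i<\eta\}$ for $i\in P(t^*)$, and $U_i=\{Q_i>0\}$ otherwise. The closed set $Z=\mathbb R^d\setminus\bigcup_iU_i$ contains $t^*$, and $P=P(t^*)$ on $Z$.

Suppose that $X\in\mathcal X_r$ meets $Z$, with $r\le d-2$. Let $Y$ be a connected component of $X$ that meets $Z$. If $Y\subseteq Z$, then (I) holds.

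Otherwise $Y\setminus Z$ is a nonempty, proper, relatively open subset of $Y$. By connectedness, its closure contains a point $t\in Y\cap Z$. There are finitely many $U_i$, so $t\in\overline{Y\cap U_i}$ for some $i$. Also $t\notin U_i$. Thus a set in $\mathcal X_{r+1}$ meets $Z$. Induction from $\mathcal X_0$ gives (I) or (II). $\square$

**Proof of Theorem 1.** Constants in this proof may depend on $d$.

*Polynomials.* The order in Lemma 2 is constant on each face of the arrangement of the hyperplanes $t^\top(h_{\ell,j}-h_{\ell',j})=0$. These faces can be listed in $q^{O(1)}$ time [16]. Let $\mathcal B_j$ be a list of all the resulting truncated prefixes.

Apply Lemma 3 to the $m=kq^{O(1)}$ polynomials

$$\phi_j(a,\cdot)-\phi_j(b,\cdot),\qquad a,b\in\mathcal B_j,\quad 1\le j\le k.$$

They have degree at most two. The set $P(t)$ determines the first maximizer $a_j(t)$ of $\phi_j(\cdot,t)$ in each list $\mathcal B_j$. Every table $\mathbf a(t)$ is feasible. By Lemmas 1 and 2, it is optimal whenever $P(t)=P(t^*)$ for a maximizer $t^*$ of $\Phi$.

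*Enumeration.* Decompose every set in $\mathcal X_0,\dots,\mathcal X_{d-1}$ into $O(1)$ connected cylindrical cells. For $r\le d-2$, evaluate $T(\mathbf a(t))$ at one point of each cell. This covers case (I) of Lemma 3 in $q^{O(1)}m^{d-1}$ time.

The $O(m^{d-1})$ cells from $\mathcal X_{d-1}$ are points or arcs. Evaluate the points directly. Each arc is parametrized by one coordinate, and along it the truth value of each condition $Q_i>0$ has $O(1)$ breakpoints. Sort all $O(m)$ breakpoints, and visit in order each distinct breakpoint and each open interval that they delimit.

At each step, update $P$, recompute $a_j(t)$ for the affected strata, and update $D$ and $V$. Then evaluate $T$ by solving one $d\times d$ linear system. An arc costs $O(m\log m)+mq^{O(1)}$ time. This covers case (II).

We have evaluated $O(m^d)$ tables in $q^{O(1)}k^d\log k$ time, and one of them is optimal. Repeating the relevant sweep recovers that table.

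*Geometric operations.* Each set in $\mathcal X_r$, $r<d$, is a fibre of one of finitely many fixed semialgebraic families. The parameters are $\eta$ and the coefficients of at most $d-1$ quadratics. Fix a cylindrical decomposition of each family in advance, ordering the parameters first [14, Chapter 5]. Its fibres provide the cells used above.

Sample points and breakpoints are then defined by first-order formulas of bounded size. Every test made by the algorithm, including the comparison of two breakpoints, is such a formula in $\eta$ and $O(1)$ coefficients. Its truth value is constant for all sufficiently small $\eta>0$, and this eventual value is again first-order definable. By the Tarski-Seidenberg theorem, it is a fixed Boolean combination of polynomial sign conditions on the coefficients. It can therefore be evaluated in $O(1)$ time.

Only finitely many tests are made. The computation thus agrees with the one for an actual $\eta>0$ small enough for Lemma 3. $\square$

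**Proof of Proposition 1.** Lemma 1 remains valid when $\mathcal A_j$ is restricted to $|a|=x_j$. For fixed $t$, the best choice then takes the first $x_j$ observations in decreasing order of $t^\top h_{\ell,j}$.

If the scores are common to all strata, so is this order, and it suffices to try all $q!$ orders. If $d=1$, it suffices to take the largest scores in every stratum or the smallest scores in every stratum. In the remaining cases, run the algorithm of Theorem 1 using only the prefixes of size $x_j$. $\square$

**Proof of Theorem 2.** During preprocessing, sort each stratum. Store its label boundaries, its variance $\Sigma_j$, and the sums $L_j(z)$ of its $z$ largest centred scores. Put $v_j(z)=z(1-z/n_j)\Sigma_j$.

For $t>0$, Lemma 2 leaves at most $1+\min(q,x_j)$ values of $z$. With $\lambda=2/t$, the best value maximizes $\lambda L_j(z)-v_j(z)$. Since $L_j$ is concave, the slopes of these lines first increase and then decrease with $z$. One merge sorts the slopes, and the usual stack scan computes the upper envelope of the lines in linear time.

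Merge the $k$ sorted lists of breakpoints with a heap, in $O(k+K\log k)$ time. On each resulting interval of $\lambda>0$, evaluate $(\sum_jL_j)^2/\sum_jv_j$ using running sums, with $0/0=0$. Repeat with the scores negated to cover $t<0$.

By continuity, the choices on an interval remain maximizers at its endpoints. Lemma 1 therefore shows that an optimal table is evaluated if $t^*\ne0$. If $t^*=0$, then $T^*=0$ and every table is optimal. $\square$

**Proof of Theorem 3.** Suppose that there are $m$ active strata. A uniformly random set $J$ of labels splits the labels of each active stratum with probability at least $1/2$. Fix a set $J$ that splits $m'\ge m/2$ of them. By affine independence, choose $t$ so that $t^\top g_\ell-\mathbf 1[\ell\in J]$ does not depend on $\ell$.

Let $\mathbf a^+$ take one observation with label in $J$ from each of these $m'$ strata, and nothing else. Define $\mathbf a^-$ similarly with labels outside $J$. Then

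$$t^\top D(\mathbf a^+)-t^\top D(\mathbf a^-)=m',\qquad t^\top V(\mathbf a^\pm)\,t\le m'/4 .$$

One of the two tables has $|t^\top D|\ge m'/2$. Applying Lemma 1 at $2t$ or $-2t$ gives $T\ge2m'-m'\ge m/2$.

To decide whether $T^*\ge\tau$, count the active strata and answer yes if $m\ge2\tau$. Otherwise discard the inactive strata, which contribute zero to $D$ and $V$. Apply Theorem 1 to the fewer than $2\tau$ strata that remain. $\square$

## 2 Proofs for Section 4

We first encode constraints in a piecewise quadratic function, and then reproduce that function with strata. Write $e_1,\dots,e_d$ for the unit vectors. Call a nonzero $w\in\mathbb Z^d$ *admissible* if it is nonnegative or equals $e_{\ell'}-e_\ell$ with $\ell<\ell'$.

**Definition 1** *A ridge system consists of an integer $R\ge2$, admissible vectors $w_1,\dots,w_m$ with entries at most $R$, and penalties $c_r:\{0,\dots,R\}\to\{0,1\}$. The list must contain every unit vector, and $\sum_rw_rw_r^\top$ must be a diagonal matrix $\operatorname{diag}(A_1,\dots,A_d)$. Its energy is*

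$$E(u)=\sum_{r=1}^m\ \min_{i\in\{0,\dots,R\}}\big[(w_r^\top u-i)^2+c_r(i)\big],\qquad u\in\mathbb R^d .$$

**Lemma 4** *Consider $m_0\ge1$ constraints on variables $\xi_v\in\mathbb Z/\pi_v\mathbb Z$, where the $\pi_v$ are distinct primes. Partition the variables into $d\ge2$ groups. Let the integer $M\ge2$ bound the product of the primes in any group, and let the integer $H$ bound the product of the primes in any constraint.*

*There is a ridge system with $R=d^2HM$ and $m\le2d^2m_0H^2$ with the following properties. If the constraints are satisfiable, then $E(z)=0$ for some $z\in[0,R]^d$. Otherwise, $E\ge R^{-2}$ everywhere.*

**Proof:** A vector $z\in\mathbb Z^d$ encodes the assignment $\xi_v=z_\ell\bmod\pi_v$, where $\ell$ is the group of $v$.

For a given constraint, let $N_\ell$ be the product of its primes in group $\ell$. Define $w$ by $w_\ell=\prod_{\ell'\ne\ell}N_{\ell'}\le H$. If a variable $v$ of this constraint belongs to group $\ell$, then

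$$w^\top z\equiv w_\ell z_\ell\pmod{\pi_v},$$

and $w_\ell$ is invertible modulo $\pi_v$. Include $w$ in the list, with penalty 1 at $i$ exactly when the values $\xi_v=w_\ell^{-1}i\bmod\pi_v$ violate the constraint.

Add the unit vectors. For each $\ell<\ell'$, the $(\ell,\ell')$ entry of $\sum_rw_rw_r^\top$ is now an integer in $[0,m_0H^2]$. Cancel it by adding that many copies of $e_{\ell'}-e_\ell$. All the added vectors have zero penalties.

By the Chinese remainder theorem, a satisfying assignment has an encoding with $(\ell-1)M\le z_\ell<\ell M$. Every $w_r^\top z$ then lies in $\{0,\dots,R\}$ and has penalty zero, so $E(z)=0$.

Now suppose that no assignment is satisfying. Given $u$, let $z$ be a nearest integer vector. If $\|u-z\|_\infty\ge1/(2dH)$, a unit vector contributes at least $(2dH)^{-2}\ge R^{-2}$. Otherwise, take a constraint $r$ violated by $z$. We have $|w_r^\top(u-z)|<1/2$. Each integer $i\in[0,R]$ therefore either equals $w_r^\top z$ and has penalty 1, or satisfies $(w_r^\top u-i)^2>1/4$. $\square$

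From now on, number the labels $0,\dots,d$, and use the scores $g_0=0$ and $g_\ell=-e_\ell$. For $t\in\mathbb R^d$, put $t_0=0$. For a probability vector $\gamma$ on the labels, let $\mu_\gamma(t)$ and $\operatorname{Var}_\gamma(t)$ be the mean and variance of $t_\ell$ under $\gamma$. Define

$$\psi_\gamma(t)=2\mu_\gamma(t)-\operatorname{Var}_\gamma(t),\qquad s=(s_1,\dots,s_d),\quad s_\ell=4\ell^2 .$$

**Lemma 5** *For every admissible $w$, there are a probability vector $\gamma$ with $\gamma_0>0$ and a number $\kappa\in(0,d^2]$ such that*

$$\psi_\gamma(s)=0,\qquad\nabla\psi_\gamma(s)=-2\kappa w,\qquad\mu_\gamma(s)\ge2 .$$

*The number $\kappa$ and the nonzero entries of $\gamma$ are at least $(2d\|w\|_1)^{-O(1)}$. They can be computed to $b$ bits in time polynomial in $b$, $d$ and $\log\|w\|_1$.*

**Proof:** Put $\sigma=w^\top s\ge4$ and

$$W(\theta)=\sum_{\ell:\,w_\ell\ne0}\frac{w_\ell s_\ell}{s_\ell-\theta}.$$

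If $w\ge0$, let $\ell$ be the first index in its support and take $I=[s_\ell-1,s_\ell)$. If $w=e_{\ell'}-e_\ell$, take $I=[4\ell\ell',s_{\ell'})$. In both cases, every summand is positive on $I$, and $W$ tends to infinity at the right endpoint.

At the left endpoint we have $W\le\sigma$. In the first case this holds because all denominators are at least 1. In the second case, $W=(\ell'+\ell)/(\ell'-\ell)$ there. Hence $W(\theta)=\sigma$ for some $\theta\in I\subseteq[3,4d^2]$.

Set $\kappa=(\theta-1)/\sigma$. Define $\gamma_\ell=\kappa w_\ell/(s_\ell-\theta)$ on the support of $w$, set the other entries with $\ell\ge1$ to zero, and put $\gamma_0=1-\sum_{\ell\ge1}\gamma_\ell$. Then

$$\mu:=\sum_{\ell\ge1}\gamma_\ell s_\ell=\kappa W(\theta)=\theta-1\ge2.$$

Summing the identities $\gamma_\ell(s_\ell-\theta)=\kappa w_\ell$ gives $\theta\gamma_0=1+\kappa\sum_\ell w_\ell\ge1$. So $\gamma$ is a probability vector. Summing the same identities with weights $s_\ell$ gives

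$$\sum_\ell\gamma_\ell s_\ell^2=\kappa\sigma+\theta\mu=\mu^2+2\mu,$$

which says that $\psi_\gamma(s)=0$. Moreover,

$$\partial_\ell\psi_\gamma(s)=2\gamma_\ell(1+\mu-s_\ell)=-2\kappa w_\ell .$$

Finally, $2/\sigma\le\kappa\le d^2$ and $\gamma_0\ge1/(4d^2)$. On the support of $w$, we have $\gamma_\ell\ge\kappa/(4d^2)$ and, since $\gamma_\ell\le1$, also $|s_\ell-\theta|\ge\kappa$. The formulas thus have polynomially bounded derivatives near $\theta$, and bisection gives the required precision. $\square$

**Lemma 6** *Given a ridge system, put $k=mR+d$ and $\Delta=R^{-2}$. One can construct $k$ strata satisfying the restrictions of Theorem 4, together with rationals $\beta$, $\omega>0$ and $0<\zeta\le1/(R+1)$, such that $G(u)=(\Phi(s-\zeta u)-\beta)/\omega$ satisfies*

$$|G(u)+E(u)|\le\frac\Delta5\,(1+E(u))\quad\text{if }\|u\|_\infty\le1/\zeta,\qquad G(u)\le-1\quad\text{otherwise}. \tag{1}$$

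*The construction takes polynomial time, and $k(\log k)^{O(1)}$ time for fixed $d$.*

**Proof:** Consider a stratum of size $n_j$ with label proportions $\gamma$, whose support $x$ is at most each nonzero class count. By Lemma 2, its contribution to $\Phi(t)$ is

$$x\,\max\Big\{0,\ \max_{\ell:\,\gamma_\ell>0}\big[2(\mu_\gamma(t)-t_\ell)-\rho\operatorname{Var}_\gamma(t)\big]\Big\},\qquad\rho=1-x/n_j . \tag{2}$$

We first use *ideal strata*, in which $x$ and $\gamma$ are real and $\rho=1$. Let $\Phi^\circ$ be the sum of their contributions. We take $\zeta=k^{-C_1}$ for a sufficiently large absolute constant $C_1$. In Steps 1 to 4, bounds of the form $k^{O(1)}$ do not depend on $C_1$.

*Step 1: the energy as a sum of hinges.* For $1\le i\le R$, put

$$b_{r,i}=2i-1+c_r(i)-c_r(i-1)\in[0,2R].$$

These numbers are nondecreasing in $i$. Hence, for real $y$,

$$\sum_{i=1}^R(2y-b_{r,i})_+=\max_{0\le i\le R}\big[2iy-i^2-c_r(i)+c_r(0)\big].$$

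Write $c_*=\sum_rc_r(0)$. Substituting $y=w_r^\top u$, summing over $r$ and using diagonality gives

$$-\sum_\ell A_\ell u_\ell^2+\sum_{r,i}(2w_r^\top u-b_{r,i})_+=c_*-E(u). \tag{3}$$

*Step 2: $d$ strata for the quadratic term.* For each $\ell\ge1$, create a stratum with

$$\gamma_0=1/s_\ell,\qquad\gamma_\ell=1-1/s_\ell,\qquad x=\frac{A_\ell}{\zeta\gamma_0\gamma_\ell}.$$

In (2), label 0 gives $(A_\ell/\zeta)\big(s_\ell^2-(t_\ell-s_\ell)^2\big)$. Label $\ell$ gives $(A_\ell/\zeta)(-2t_\ell/\gamma_\ell-t_\ell^2)\le2A_\ell/\zeta$.

Put $\Phi_0=\sum_\ell A_\ell s_\ell^2/\zeta$ and $t=s-\zeta u$. If $\|u\|_\infty\le1/\zeta$, these strata contribute exactly $\Phi_0-\zeta\sum_\ell A_\ell u_\ell^2$. Otherwise they contribute at most $\Phi_0-1/\zeta$, because $A_\ell\ge1$ and $s_\ell\ge4$.

*Step 3: one stratum for each hinge.* For the pair $(r,i)$, take $\gamma$ and $\kappa$ from Lemma 5 applied to $w_r$. Put $\mu=\mu_\gamma(s)$ and

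$$\lambda=1-\zeta b_{r,i}\kappa/\mu^2 .$$

For large $C_1$, we have $\lambda\in[1/2,1]$. Create a stratum with $x=1/(\kappa\lambda)$, with proportions $\gamma'_\ell=\lambda\gamma_\ell$ for $\ell\ge1$, and with the remaining mass on label 0.

If $\|u\|_\infty\le1/\zeta$, all coordinates of $t=s-\zeta u$ are positive. Label 0 is then best in (2), and the contribution is $(x\psi_{\gamma'}(t))_+$. Direct expansion and Lemma 5 give

$$x\psi_{\gamma'}(t)=\frac{\psi_\gamma(t)-(1-\lambda)\mu_\gamma(t)^2}{\kappa}
=\zeta\Big[2w_r^\top u-b_{r,i}\Big(1-\frac{\zeta\mu_\gamma(u)}{\mu}\Big)^2-\frac\zeta\kappa\operatorname{Var}_\gamma(u)\Big].$$

The bracket differs from $2w_r^\top u-b_{r,i}$ by at most

$$6R\zeta\|u\|_\infty+\zeta\|u\|_\infty^2/\kappa. \tag{4}$$

For arbitrary $t$, we have $\operatorname{Var}_{\gamma'}(t)\ge\gamma'_\ell(\mu_{\gamma'}(t)-t_\ell)^2$. The contribution is therefore always at most $x/\gamma'_{\min}=k^{O(1)}$, where $\gamma'_{\min}$ is the least nonzero proportion.

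*Step 4: summing the strata.* The unit vectors in the ridge system give $E(u)\ge(\|u\|_\infty-R)_+^2$. Hence $\|u\|_\infty^2\le2R^2+2E(u)$. For $\|u\|_\infty\le1/\zeta$, equations (3) and (4) now yield

$$\Big|\frac{\Phi^\circ(s-\zeta u)-\Phi_0}{\zeta}-c_*+E(u)\Big|\le\zeta k^{O(1)}(1+E(u))\le\frac\Delta{10}(1+E(u)). \tag{5}$$

For all other $u$,

$$\Phi^\circ(s-\zeta u)\le\Phi_0-1/\zeta+k^{O(1)}\le\Phi_0-2. \tag{6}$$

Fix $C_1$ large enough for the last inequalities in (5) and (6).

*Step 5: rounding.* All ideal supports, and the reciprocals of all nonzero proportions, are now at most $k^{O(1)}$. Let $\Lambda=k^{C_2}$ for a large integer constant $C_2$, and give every stratum size $\Lambda^2$.

Replace an ideal stratum $(x,\gamma)$ by an integer support within 1 of $\Lambda x$ and integer class counts within $d+1$ of $\Lambda^2\gamma_\ell$. Choose these counts to sum to $\Lambda^2$ and to preserve the zero entries. For large $C_2$, the support is at most each nonzero count, $\rho\ge1/2$, and every nonzero proportion retains at least half its value. The support divided by $\Lambda$, the proportions and $\rho$ all differ from their ideal values by at most $k^{O(1)}/\Lambda$, with an exponent independent of $C_2$.

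To compare the two versions of (2), let $y$ be the range of the numbers $t_\ell$ over the labels present. In both versions, the linear term is at most $2y$, and the variance term is at least $\gamma_{\min}y^2/8$. Both contributions therefore vanish if $y>16/\gamma_{\min}$.

Otherwise $y\le k^{O(1)}$, and we use

$$\mu_\gamma(t)-t_\ell=\sum_{\ell'}\gamma_{\ell'}(t_{\ell'}-t_\ell),\qquad \operatorname{Var}_\gamma(t)=\tfrac12\sum_{\ell,\ell'}\gamma_\ell\gamma_{\ell'}(t_\ell-t_{\ell'})^2 .$$

These formulas bound the error, after division by $\Lambda$, by $k^{O(1)}/\Lambda$. A sufficiently large absolute constant $C_2$ thus gives

$$\sup_t|\Phi(t)/\Lambda-\Phi^\circ(t)|\le\zeta\Delta/10 .$$

Together with (5) and (6), this proves (1) for $\omega=\Lambda\zeta$ and $\beta=\Lambda(\Phi_0+\zeta c_*)$. The sample size is $k\Lambda^2$. Only $O(\log k)$ bits of precision are needed, which gives the time bound. $\square$

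**Proof of Theorem 4.** Apply Lemmas 4 and 6 to a system of constraints. If it is satisfiable, then $\max G\ge-\Delta/5$. Otherwise $E\ge\Delta$ everywhere, and (1) gives $\max G\le-3\Delta/5$. By Lemma 1, the system is satisfiable exactly when

$$T^*(\mathbf x)\ge\beta-\omega\Delta/2 .$$

The number of strata is

$$k=O(d^4m_0H^3M). \tag{7}$$

*(a)* Given a graph on $N$ vertices and a clique size $2\le d\le N$, use one variable in each of $d$ groups. Choose distinct primes that are at least $N$ and polynomially bounded in $N$. For each pair of variables, require their residues to be the indices of adjacent vertices.

By (7), this is a polynomial-time reduction with $q=d+1$. The clique problem is NP-hard, and it is W[1]-hard with parameter $d$ [21].

*(b)* First suppose that all clauses have width at most $w_*=\lfloor\nu/\log_2^2\nu\rfloor$. There are at most $(2\nu+1)^{w_*}=2^{o(\nu)}$ distinct such clauses.

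Put $B=\lceil2\log_2\nu\rceil$. After adding dummy variables, split the Boolean variables into $d$ groups, each consisting of $\lceil\nu/(dB)\rceil$ blocks of $B$ variables. Give each block its own prime in $(2^B,2^{B+1})$. The prime number theorem provides enough primes for large $\nu$.

Decode a residue by taking the last $B$ binary digits of its least nonnegative representative. Every assignment to the block arises in this way. Each clause becomes a constraint on at most $w_*$ blocks, so we may take

$$M=2^{(B+1)\lceil\nu/(dB)\rceil}=2^{\nu/d+o(\nu)},\qquad H=2^{(B+1)w_*}=2^{o(\nu)} .$$

By (7) and Lemma 6, both $k$ and the construction time are at most $2^{\nu/d+o(\nu)}$. Since $d-\varepsilon\ge1$, the assumed algorithm decides satisfiability in total time $2^{(1-\varepsilon/d)\nu+o(\nu)}$.

For $m_0=\nu^{O(1)}$ clauses of unrestricted width, use Schuler's branching [19]. Remove repeated literals and tautologies. While some clause has more than $w_*$ literals, branch by either shortening it to its first $w_*$ literals or setting those literals to false. The formula is satisfiable exactly when one of the two branches is.

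A path contains at most $m_0$ steps of the first kind and at most $\nu/w_*$ of the second. There are thus at most $(m_0+\nu+1)^{\nu/w_*}=2^{o(\nu)}$ leaves. Each leaf has width at most $w_*$, so the preceding case applies.

*(c)* Apply Lemma 6 to the system consisting of the $d$ unit vectors with zero penalties. Here $k=d(R+1)$. At each $z\in\{0,\dots,R\}^d$, we have $E(z)=0$ and hence $G(z)\ge-\Delta/5$.

On the boundary of the cube $z+[-1/2,1/2]^d$, we have $E\ge1/4\ge\Delta$ and hence $G\le-3\Delta/5$. The continuous function $G$ therefore has a local maximum in the interior of each of these $(R+1)^d=(k/d)^d$ cubes. The interiors are disjoint, and local maxima of $G$ correspond to local maxima of $\Phi$. $\square$
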